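\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[Chow--Liu markets with many signals]{Chow--Liu Markets with Many Signals: Arbitrary Price Informativeness and Intractable Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ellis, Piccione, and Zhang (2026) show that when traders form beliefs with Chow--Liu trees, the price falls short of full revelation by some $\delta>0$. We show how little more can be said when traders may have many signals. At low supply noise, their market simulates any linear public goods game on a directed network, and the set of equilibrium correlations between price and value can approximate any nonempty closed subset of $[0,1]$. Approximating the best $\delta$ to within any constant below $1/2$ is NP-hard. Finding an approximate equilibrium is PPAD-complete. Both lower bounds hold with ex ante identical traders, for whom the Bayesian equilibrium reduces to one cubic equation.
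\end{abstract}

\maketitle

\section{Introduction}

A leading reason to model agents as users of an algorithm is that Bayesian updating can be hard to compute. A fast algorithm removes this difficulty for an individual. In a market, however, the algorithm is trained on prices that its own users produce. It is then unclear whether the equilibrium is easy to compute, or whether the model still restricts what prices reveal.

We study these questions in the model of Ellis, Piccione, and Zhang (2026, henceforth EPZ). They replace the Bayesian traders of Hellwig (1980) with traders who fit a first-order Chow and Liu (1968) tree (CLT) to the value, the price, and their private signals. They prove that an equilibrium exists and solve for it when traders are identical and have one signal each. They also show that, with at least two types of trader, the squared correlation between price and value stays some $\delta>0$ below its full-information level. It is natural to ask for the size of $\delta$, for a lower bound on what the price reveals, and for a solution of the general model. We show that, when the number of signals is unrestricted, there is no positive lower bound, and the other two problems are intractable under standard complexity assumptions.

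Sections \ref{sec:clt} and \ref{sec:model} review the algorithm and the market. Section \ref{sec:analysis} begins with our main construction. For any linear public goods game on a weighted directed network, we choose the covariance of the signal errors so that, at low supply noise, equilibrium prices correspond exactly to choices of a Nash equilibrium for each type. The algorithm, the preferences, and the single risky asset are those of EPZ.

The mechanism is particular to the way a CLT is chosen. Pair each signal with a slightly less precise \emph{twin}, correlated with it strongly enough for the tree to link the two. Nobody trades on the twin. Yet if the price becomes sufficiently correlated with the twin, the algorithm attaches the pair to the price. Since a tree has no cycles, it then cuts the link from the original signal to the value. The twin's error can load on any other signals we choose, so trading on those signals switches off trading on this one.

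Three results follow. First, at low supply noise the set of equilibrium correlations between price and value can approximate any nonempty closed subset of $[0,1]$. This holds even though each trader's algorithm, trained without the price, would predict the value almost perfectly. Second, it is NP-hard to distinguish an economy with an almost perfectly informative equilibrium from one in which every equilibrium, at every level of noise, is almost uninformative. Third, finding an approximate equilibrium is PPAD-complete. The last two results hold with ex ante identical traders, where the Bayesian equilibrium is easy to compute. We also give a condition excluding twins under which at most one equilibrium price, up to scale, is more informative than every individual signal.

Section \ref{sec:examples} gives two examples. In the first, training on the price destroys almost all of the information that the algorithm would otherwise extract, and more noise trading can restore it. In the second, giving traders garblings of their own signals creates an almost uninformative equilibrium.

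The network game is that of Bramoull\'e and Kranton (2007) and Bramoull\'e, Kranton, and D'Amours (2014). Papadimitriou and Peng (2021) prove that its directed version is PPAD-hard. Our encodings of two-player games and Boolean formulas as networks are variants of theirs. Hardness of finding equilibria with given properties goes back to Gilboa and Zemel (1989), and its inapproximability to Conitzer and Sandholm (2008). Our contribution is to realize these games in the asset market, with control over what the price reveals. Theorem \ref{thm:any} is in the spirit of the Sonnenschein--Mantel--Debreu theorem (Debreu, 1974).

The closest lower bounds for learning from endogenous data are those of Li and Oikonomou (2024) for Berk--Nash equilibrium and Anagnostides et al.\ (2026) for performative stability. Those reductions may design the agent's models or the map from predictions to data. Here the models are Chow--Liu trees and the map is market clearing, so their results do not apply. H\k{a}z{\l}a et al.\ (2019) show that Bayesian reasoning on networks is hard. In our economies the Bayesian problem is easy, and the hardness comes from the approximation.

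\section{Chow--Liu Trees}\label{sec:clt}

Let $\nu$ be a nondegenerate normal distribution of finitely many variables, one of which is the value $v$. Following EPZ, a \emph{tree} $R$ is an acyclic graph on these variables with at least one edge at $v$. It need not be connected. Root each of its components, and let $\nu_R$ be the product of the conditional densities of each variable given its parent. The choice of roots does not matter.

Give an edge $e$ whose endpoints have correlation $\rho_e$ the \emph{weight} $w(\rho_e)=-\frac12\ln(1-\rho_e^2)$. By Chow and Liu (1968), or Lemma 1 of EPZ,
\[
D_{KL}(\nu\|\nu_R)=\text{constant}-\sum_{e\in R}w(\rho_e).
\]
A tree is an \emph{$\varepsilon$-CLT} if its divergence is within $\varepsilon\ge0$ of the minimum, and a \emph{CLT} if $\varepsilon=0$. The greedy algorithm scans the edges in decreasing order of weight and keeps those that create no cycle. It returns a CLT however ties are broken.

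In our setting $v$ is always correlated with some other variable. The standard exchange properties of spanning trees then take the following form.

\begin{lem}\label{lem:exchange}
Let $R$ be an $\varepsilon$-CLT and let $e$ be an edge of weight $w_e$.
\begin{enumerate}
\item[(a)] If the endpoints of $e$ are joined by a path whose edges all have weight above $w_e+\varepsilon$, then $e\notin R$.
\item[(b)] If $w_e>\varepsilon$ and $e$ crosses a cut whose other edges all have weight below $w_e-\varepsilon$, then $e\in R$.
\end{enumerate}
\end{lem}

\section{Asset market model}\label{sec:model}

The market is that of EPZ. A risky asset has value $v\sim N(0,\sigma_v^2)$ and supply $u\sim N(0,\sigma_u^2)$, with $\sigma_v,\sigma_u>0$. There are $I$ types of trader, each of unit mass. Type $i$ has CARA utility with risk tolerance $r^i>0$. It observes the price $p$ and $J$ signals $s^i_j=v+\xi^i_j$, where $\xi^i\sim N(0,\Sigma^i)$ and $\Sigma^i$ is positive definite. The variables $v,u,\xi^1,\dots,\xi^I$ are independent.

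An \emph{economy} specifies all of these parameters except $\sigma_u$. It is \emph{symmetric} if $r^i$ and $\Sigma^i$ do not depend on $i$.

A price that is affine in the signals and $u$ induces a distribution $\nu^i$ of $(v,s^i,p)$. A trader of type $i$ with tree $R$ updates $\nu^i_R$ and demands
\[
r^i\,\frac{E_R[v\mid s^i,p]-p}{\Var_R[v\mid s^i,p]}.
\]

\begin{defn}
An \emph{$\varepsilon$-CLT equilibrium} consists of an affine price and a distribution $\mu^i$ over trees for each type, such that aggregate demand equals $u$ in every state and every tree in the support of $\mu^i$ is an $\varepsilon$-CLT for $\nu^i$.
\end{defn}

The case $\varepsilon=0$ is the CLT equilibrium of EPZ, which we simply call an \emph{equilibrium}. Let $m^i_j$ be the fraction of type $i$ whose tree links $v$ to $s^i_j$. The next lemma restates a step in their existence proof.

\begin{lem}\label{lem:price}
For any $\mu^1,\dots,\mu^I$, exactly one affine price clears the market. It is a positive multiple of
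\[
z(m)=\sum_{i,j}\frac{r^im^i_j}{\Sigma^i_{jj}}\,s^i_j-u.
\]
\end{lem}

Only the \emph{standardized price} $\pi=p/\sqrt{\Var p}$ matters for the choice of trees.

We use three benchmarks. The first is $\rho^*$, the correlation of $v$ with its expectation given all signals. The second is a trader's \emph{stand-alone forecast}, her expectation of $v$ under a CLT fitted to $(v,s^i)$ without the price. Its correlation with $v$ is at most $\rho^*$.

The third is the Bayesian equilibrium. In a symmetric economy, a Bayesian's signals reduce to one statistic of precision $\mathbf 1'\Sigma^{-1}\mathbf 1$. The symmetric linear equilibrium is then an explicit function of the root $\varphi\in[0,1)$ of
\begin{equation}\label{eq:bayes}
\frac{\varphi}{(1-\varphi)^3}=\frac{r^2(I-1)\,\mathbf 1'\Sigma^{-1}\mathbf 1}{\sigma_u^2};
\end{equation}
see Kyle (1989) and Section 5.1.1 of EPZ.

\section{Analysis}\label{sec:analysis}

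We first embed network games in the market. We then draw the consequences for information and computation, and close with a condition for uniqueness. All proofs are in the appendix.

\subsection{Simulation}

A \emph{network} is a nonnegative $n\times n$ matrix $G$ with zero diagonal. A \emph{Nash equilibrium} of $G$ is a vector $y$ with
\[
y_k=\max\{0,\,1-(Gy)_k\}\qquad\text{for all }k.
\]
Each node wants one unit of a public good and supplies whatever it does not receive from its neighbors.

\begin{thm}\label{thm:sim}
Let $I\ge1$. Let $G^1,\dots,G^I$ be networks on $n$ nodes, $\omega\in\mathbb R^n_+$, and $\tau\in(0,1]$, all rational. There is an economy with $\sigma_v=r^i=1$, symmetric if the networks coincide, with the following properties.
\begin{enumerate}
\item[(i)] For every $\sigma_u\le1/2$, the standardized equilibrium prices correspond one to one to the profiles $(y^1,\dots,y^I)$ in which each $y^i$ is a Nash equilibrium of $G^i$.
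\item[(ii)] The price corresponding to such a profile satisfies
\[
\Big|\rho(v,p)-\frac{S}{1+S}\Big|\le\tau,\qquad\text{where }S=\sum_i\omega\cdot y^i.
\]
\item[(iii)] Every stand-alone forecast has squared correlation at least $2|\omega|/(1+2|\omega|)$ with $v$, where $|\omega|=\sum_k\omega_k$.
\end{enumerate}
The economy can be computed in time polynomial in the length of the data, $1/\tau$, $|\omega|$, and the largest entry of the networks.
\end{thm}

Each node becomes a block of conditionally independent signals, each with a twin. In equilibrium, the price's loading on a signal in block $k$ is proportional to $y_k$. The errors of the twins in block $k$ load on block $l$ in proportion to $G_{kl}$, so their correlation with the price increases in $y_k+(Gy)_k$. If this index exceeds one, every tree detaches block $k$ from the value. If it is below one, every tree links the block to the value, which makes the price respond to it too strongly for that link to be optimal. The index must therefore be at least one, with equality for every block in use. This is the Nash condition.

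Large blocks of weak signals are what make this possible. They let a twin be strongly affected by a whole block while remaining too weakly correlated with any one of its other members for the algorithm to link them.

\subsection{Equilibrium information}

The first consequence is that abundant private information places no restriction on how informative the price is, up to an arbitrarily small error.

\begin{thm}\label{thm:any}
Let $I\ge1$, $\tau>0$, and let $C\subset[0,1]$ be nonempty and closed. There is an economy in which every stand-alone forecast has correlation above $1-\tau$ with $v$ and, for every $\sigma_u\le1/2$, the set of equilibrium values of $\rho(v,p)$ is within Hausdorff distance $\tau$ of $C$.
\end{thm}

For $C=\{0\}$, every equilibrium is almost uninformative. For $C=[0,1]$, a single economy has equilibria of almost every quality.

One might still hope to tell from the parameters which case applies. The next result rules out an efficient test unless $\mathrm P=\mathrm{NP}$.

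\begin{thm}\label{thm:np}
Fix $I\ge1$ and $\tau\in(0,1/3)$. From a 3-CNF formula one can compute in polynomial time a symmetric economy with $I$ types and $(\rho^*)^2>1-\tau$ such that:
\begin{enumerate}
\item[(i)] if the formula is satisfiable, then for every $\sigma_u\le1/2$ some equilibrium has $\rho(v,p)^2>1-\tau$;
\item[(ii)] if it is not, then for every $\sigma_u>0$ every equilibrium has $\rho(v,p)^2<\tau$.
\end{enumerate}
\end{thm}

Let $\delta^*=(\rho^*)^2-\sup\rho(v,p)^2$, where the supremum runs over all $\sigma_u>0$ and all equilibria. Theorem 2 of EPZ states that $\delta^*>0$ when $I>1$. We have $\delta^*<\tau$ in case (i) and $\delta^*>1-2\tau$ in case (ii). Taking $\tau<(1-2a)/3$ gives the following.

\begin{cor}
For every fixed $I$ and $a\in(0,1/2)$, it is NP-hard to approximate $\delta^*$ within additive error $a$, even in symmetric economies.
\end{cor}

The bound is sharp, since the constant guess $1/2$ has error at most $1/2$.

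\subsection{Computation}

Theorem \ref{thm:np} concerns the most informative equilibrium. Finding any equilibrium is also hard. The input is an economy, $\sigma_u^2$, and $\varepsilon>0$, with rational covariances and risk tolerances. The output is a list of trees and probabilities for each type, which determines the price by Lemma \ref{lem:price}.

\begin{thm}\label{thm:ppad}
Finding an $\varepsilon$-CLT equilibrium is PPAD-complete. It remains PPAD-hard for symmetric economies with any fixed $I\ge1$, any fixed rational $\sigma_u\le1/2$, and $\varepsilon=J^{-2}$.
\end{thm}

The problem is thus as hard as finding a Nash equilibrium of a two-player game. In the same symmetric economies, the Bayesian equilibrium requires only one linear system and the cubic (\ref{eq:bayes}).

EPZ interpret equilibrium as a steady state of repeated retraining. Unless all of PPAD can be solved in polynomial time, no deterministic retraining rule that takes polynomial time per round reaches a $J^{-2}$-CLT equilibrium of every economy in polynomially many rounds.

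\subsection{Uniqueness}

Call two signals of the same type \emph{close} if their correlation is at least the smaller of their correlations with $v$. This is the threshold for specialization in Theorem 4 of EPZ.

\begin{thm}\label{thm:unique}
Suppose that all signals are nonnegatively correlated and no two are close. Then for each $\sigma_u$, at most one standardized equilibrium price satisfies $\rho(v,p)>\max_{i,j}\rho(v,s^i_j)$.
\end{thm}

Under these conditions the signal component of the price is a projection of the value onto a convex set. In the economies of Theorem \ref{thm:sim}, all signals are positively correlated, and every equilibrium price with $\sigma_u\le1/2$ is more informative than every signal. The only hypothesis that fails is that each signal is close to exactly one other.

\section{Examples}\label{sec:examples}

The economic effects already appear with two blocks of signals.

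\subsection{Crowding out by the price}

Let a block with little information switch off a block with a great deal.

\begin{thm}\label{thm:crowd}
For every $I\ge1$ and $\tau>0$ there is a symmetric economy in which:
\begin{enumerate}
\item[(i)] every stand-alone forecast has squared correlation above $1-\tau$ with $v$;
\item[(ii)] for every $\sigma_u\le1/2$ the standardized equilibrium price is unique, and both it and every trader's equilibrium forecast have squared correlation at most $\tau$ with $v$;
\item[(iii)] for some $\sigma_u>1/2$, an equilibrium has $\rho(v,p)^2>1-\tau$.
\end{enumerate}
\end{thm}

At low noise the price mostly reflects supply and the errors of the first block. Those errors help to predict the twins in the second block, so the algorithm attaches that block to the price and stops using it to predict the value. More supply noise weakens this connection and releases the information.

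\subsection{Redundant data}

A \emph{garbling} of a trader's signals is a linear combination of them plus independent noise. A Bayesian who sees the signals ignores it.

\begin{thm}\label{thm:garble}
For every $I\ge1$ and $\tau>0$ there is a symmetric economy with conditionally i.i.d.\ signals such that, for every $\sigma_u\le1/2$, the standardized equilibrium price is unique and has $\rho(v,p)>1-\tau$. One can give each trader additional garblings of her own signals so that, for every $\sigma_u\le1/2$, this standardized price remains an equilibrium and another equilibrium has $\rho(v,p)<\tau$.
\end{thm}

The garblings load on the difference between the two blocks. If the price weights all signals equally, it is uncorrelated with this difference. If traders neglect the informative block, the price becomes correlated with the difference, and the algorithm then continues to neglect that block.

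\section{Conclusion}

The Chow--Liu algorithm chooses links by how well they fit all of the data. A variable on which nobody trades can therefore decide which variables are traded on, and this suffices to reproduce any linear public goods game on a network. Our constructions need many signals per trader, and our lower bounds are worst-case statements. We do not settle the complexity for fixed $J$. The results show that sharper general predictions require restrictions on the signals, such as those in Theorem \ref{thm:unique}.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:exchange}}

An acyclic graph of maximum weight has an edge at $v$, since otherwise one of positive weight could be added. It therefore suffices to exhibit an acyclic graph that improves on $R$ by more than $\varepsilon$.

For (a), suppose $e\in R$ and delete it. Its endpoints are now in different components, so some edge of the path joins two components. Add that edge.

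For (b), suppose $e\notin R$ and add it. If this creates a cycle, the cycle crosses the cut at another edge. Delete that edge. \qed

\subsection{Proof of Lemma \ref{lem:price}}

A clearing price must load on $u$, since otherwise demand would not depend on $u$. Hence each $\nu^i$ is nondegenerate. Write $E[p\mid v]=\alpha_0+\alpha v$.

Root $R$ at $v$. Then $\nu^i_R$ depends on $v$ only through its prior and the conditional densities of its neighbors. The posterior precision is
\[
\sigma_v^{-2}+\sum_{j:\{v,s^i_j\}\in R}\frac1{\Sigma^i_{jj}}+\mathbf 1_{\{v,p\}\in R}\,\frac{\alpha^2}{\Var(p\mid v)},
\]
and the product of the posterior precision and mean is
\[
\sum_{j:\{v,s^i_j\}\in R}\frac{s^i_j}{\Sigma^i_{jj}}+\mathbf 1_{\{v,p\}\in R}\,\frac{\alpha(p-\alpha_0)}{\Var(p\mid v)}.
\]
Let $\beta>0$ be the aggregate of risk tolerance times posterior precision. Let $\phi\ge0$ be the total risk tolerance of the traders who link $v$ to $p$. With $z=z(m)$, market clearing reads
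\[
z+\phi\,\frac{\alpha(p-\alpha_0)}{\Var(p\mid v)}=\beta p.
\]
Taking expectations gives $\alpha_0=0$. Since $z$ is not constant, $p=\lambda z$ for some $\lambda\ne0$.

Write $E[z\mid v]=\Gamma v$, where $\Gamma\ge0$, and $V=\Var(z\mid v)>0$. Then $\alpha^2/\Var(p\mid v)=\Gamma^2/V$, so $\beta$ does not depend on $\lambda$. The market clears if and only if $\lambda=(1+\phi\Gamma/V)/\beta$. \qed

\subsection{Paired economies}

All of our constructions use the following family. Take $n\times n$ matrices $M^1,\dots,M^I$ with entries at most $g\ge1$ in absolute value, an integer $H\ge20$, and integer block sizes $L_k\ge32ng^2H$ for $k=1,\dots,n$. Put
\[
b=\frac1H,\qquad\sigma^2=H^2-1,\qquad L=\sum_kL_k,\qquad T=\frac{IL}{\sigma^2},
\]
and choose $\eta$ with $0<\eta\le1/(4(1+T))$. Set $\sigma_v=r^i=1$ and $J=2L$.

Each type has $L$ \emph{primary} signals $s_j=v+\xi_j$, with independent errors of variance $\sigma^2$. They are divided into blocks of sizes $L_1,\dots,L_n$. From now on $j$ runs over the $IL$ primaries of all types. For $x\in\mathbb R^{IL}$, let $\bar x^i_k$ be the average of $x$ over block $k$ of type $i$. Define a matrix $A$ by
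\begin{equation}\label{eq:A}
(Ax)_j=4b\,(x_j-\bar x^i_k)+(M^i\bar x^i)_k\qquad\text{for $j$ in block $k$ of type $i$.}
\end{equation}
The type that observes $s_j$ also observes its \emph{twin}
\[
t_j=v+(A\xi)_j+\xi'_j.
\]
The $\xi'_j$ are centered normals, independent of each other and of everything else, with variances chosen so that $\Var t_j=H^2(1+\eta)^2$. Since $A$ is block diagonal across types, different types have independent errors.

\begin{lem}\label{lem:corr}
The paired economy is well defined, and
\[
\rho(v,s_j)=b,\qquad\rho(v,t_j)=\frac b{1+\eta},\qquad\rho(s_j,t_j)>2b.
\]
Every other pair of signals of the same type has correlation at most $b/2$ in absolute value.
\end{lem}

\begin{proof}
Write $A=4b\,\Id+D$. An entry of $D$ whose column lies in block $k$ is at most $2g/L_k\le b/16$ in absolute value. The entries of $DD'$ are therefore at most $\sum_k4g^2/L_k\le b/8$ in absolute value. Since $4b\le1/5$, the entries of $AA'-16b^2\,\Id$ are at most $b/4$ in absolute value.

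In particular $(AA')_{jj}<1$, so
\[
\Var\xi'_j=H^2(1+\eta)^2-1-\sigma^2(AA')_{jj}>0.
\]
The error covariance is thus positive definite. The correlations with $v$ follow from the variances. As $3b\le A_{jj}\le1$ and $\eta\le1/4$,
\[
\rho(s_j,t_j)=\frac{1+\sigma^2A_{jj}}{H^2(1+\eta)}\ge\frac{A_{jj}}{1+\eta}>2b.
\]
The remaining covariances are $1$, $1+\sigma^2A_{jl}$, and $1+\sigma^2(AA')_{jl}$, with $j\ne l$. Every signal has variance at least $H^2$, so these correlations are at most $b^2+b/4\le b/2$ in absolute value.
\end{proof}

Suppose that no tree in use links $v$ to a twin, and let $m_j$ be the fraction of the relevant type that links $v$ to $s_j$. By Lemma \ref{lem:price}, the standardized price is
\begin{equation}\label{eq:pi}
\pi=\sigma^{-2}\sum_jx_js_j-\kappa u,\qquad x_j=\kappa m_j,
\end{equation}
for some $\kappa>0$. Writing $\rho=\rho(v,p)$, we have
\begin{equation}\label{eq:var}
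\rho=\sigma^{-2}\sum_jx_j,\qquad1=\rho^2+\sigma^{-2}\sum_jx_j^2+\kappa^2\sigma_u^2.
\end{equation}
Moreover,
\[
\rho(p,s_j)=b(\rho+x_j),\qquad\rho(p,t_j)=b\,\frac{\rho+(Ax)_j}{1+\eta}.
\]
Define
\[
\Delta_j=\max\big\{\rho+x_j-1,\ |\rho+(Ax)_j|-1-\eta\big\}.
\]
Its sign records whether the price has absolute correlation above $b$ with a member of the pair $\{s_j,t_j\}$.

\begin{lem}\label{lem:paired}
Let $\chi\in[0,b]$, $\zeta=\eta\chi$, and $\varepsilon=\zeta b^2/4$.
\begin{enumerate}
\item[(a)] In an $\varepsilon$-CLT equilibrium, no tree in use links $v$ to a twin. If $\rho>2b$, then $1-\rho\ge3\eta$ and, for all $j$,
\begin{equation}\label{eq:comp}
m_j>0\Rightarrow\Delta_j\le\zeta,\qquad m_j<1\Rightarrow\Delta_j\ge-\zeta.
\end{equation}
\item[(b)] If $\sigma_u\le1/2$, every $\varepsilon$-CLT equilibrium has $\rho>2b$ and $m_j<1$ for all $j$.
\item[(c)] Suppose that $\kappa>0$, $m\in[0,1]^{IL}$, and $x=\kappa m$ satisfy (\ref{eq:var}), $\rho>2b$, and (\ref{eq:comp}) with $\zeta=0$. Then (\ref{eq:pi}) is a standardized equilibrium price.
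\item[(d)] Let $\sigma_u\le1/2$, $x\ge0$, and $\rho=\sigma^{-2}\sum_jx_j\in(2b,1)$. If $\Delta_j\ge0$ and $x_j\Delta_j=0$ for all $j$, then $x$ arises in an equilibrium.
\end{enumerate}
\end{lem}

\begin{proof}
Call an edge \emph{heavy} if its absolute correlation exceeds $b(1+\zeta/2)$, and \emph{light} if it is below $b(1-\zeta/2)$. We have $w(a)-w(a')\ge(a^2-a'^2)/2$ for $a\ge a'\ge0$. Hence heavy edges have weight above $w(b)+\varepsilon$, light edges have weight below $w(b)-\varepsilon$, and $w(b)>\varepsilon$.

By Lemma \ref{lem:corr}, the edges $\{s_j,t_j\}$ are heavy and all other edges between signals are light. The edges $\{v,t_j\}$ are light because $\zeta\le\eta<1$.

(a) Lemma \ref{lem:exchange}(a), applied to the path $v,s_j,t_j$, excludes $\{v,t_j\}$.

If $\Delta_j<-\zeta$, both edges from $p$ to the pair are light. Then every edge leaving $\{s_j,t_j\}$ other than $\{v,s_j\}$ is light, so $m_j=1$ by Lemma \ref{lem:exchange}(b). This step does not use $\rho>2b$.

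If $\Delta_j>\zeta$ and $\rho>2b$, one of the paths $v,p,s_j$ and $v,p,t_j,s_j$ consists of heavy edges, so $m_j=0$. This proves (\ref{eq:comp}).

It follows that $x_j\le1-\rho+\zeta$ for all $j$, and so $\rho\le T(1-\rho+\zeta)$. Therefore $(1+T)(1-\rho)\ge1-T\zeta\ge3/4$, which gives $1-\rho\ge3\eta$.

(b) Suppose that $\rho\le2b\le1/10$. Then $\sum_jx_j<2H$. There are at least $32H$ primaries, so some $x_j\le1/2$. For this $j$,
\[
|(Ax)_j|\le2b+\frac b{16}\cdot2H<\frac12,
\]
so $\Delta_j\le-2/5<-\zeta$. Hence $m_j=1$ and $\kappa=x_j\le1/2$. All coordinates of $x$ are then at most $1/2$, and (\ref{eq:var}) gives $1\le\rho^2+\rho/2+1/16$, which is false.

Thus $\rho>2b$. By (a), $\zeta\le(1-\rho)/3$ and $x_j\le\frac43(1-\rho)$. By (\ref{eq:var}),
\[
\kappa^2\sigma_u^2\ge1-\rho^2-\rho(1-\rho+\zeta)\ge\tfrac23(1-\rho).
\]
So $m_j=x_j/\kappa\le\frac43\sqrt{3/2}\,\sigma_u<1$.

(c) Run the greedy algorithm for one type at the price (\ref{eq:pi}). First process the edges of weight above $w(b)$. One component then contains $v$, $p$, and the pairs with $\Delta_j>0$. Every other pair forms its own component.

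Each such pair can be attached to the main component by $\{v,s_j\}$, of weight $w(b)$. If $\Delta_j=0$, it can instead be attached by an edge to $p$ of the same weight. No edge of this weight joins two different pairs, so these choices can be made separately for each pair, and each combination yields a CLT.

Choose $\{v,s_j\}$ with probability $m_j$, independently across pairs. This is feasible by (\ref{eq:comp}). By Lemma \ref{lem:price} and (\ref{eq:var}), the resulting distributions generate the standardized price (\ref{eq:pi}).

(d) The hypotheses give $x_j\le1-\rho$ for all $j$. So (\ref{eq:var}) defines $\kappa>0$ with $\kappa^2\sigma_u^2\ge1-\rho$. Then $m_j=x_j/\kappa\le\sigma_u<1$, and (c) applies.
\end{proof}

We now specialize to networks. Let
\[
\theta=1+\eta-\rho,\qquad y^i=\frac{2\bar x^i}{\theta},\qquad c=\frac{2\kappa}\theta,\qquad\omega'_k=\frac{L_k}{2\sigma^2},\qquad S'=\sum_i\omega'\cdot y^i.
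\]

\begin{lem}\label{lem:network}
Let $M^i=2(\Id+G^i)$ for networks $G^i$, and let $\chi$ and $\varepsilon$ be as in Lemma \ref{lem:paired}. In an $\varepsilon$-CLT equilibrium with $\rho>2b$,
\begin{equation}\label{eq:game}
\begin{aligned}
y^i_k>0&\ \Rightarrow\ y^i_k+(G^iy^i)_k\le1+\chi,\\
y^i_k<c&\ \Rightarrow\ y^i_k+(G^iy^i)_k\ge1-\chi.
\end{aligned}
\end{equation}
Moreover, $c\ge\rho/T$ and $\rho=(1+\eta)S'/(1+S')$. If $\chi=0$, then $x$ is constant on each block. If $\sigma_u\le1/2$, then $y^i_k<c$ for all $i$ and $k$.
\end{lem}

\begin{proof}
Fix block $k$ of type $i$, and put
\[
F=(M^i\bar x^i)_k-\theta=\theta\big(y^i_k+(G^iy^i)_k-1\big).
\]
Here $A$ is nonnegative, so on this block
\[
\Delta_j=\max\{x_j-(1-\rho),\ f_j\},\qquad f_j=4b(x_j-\bar x^i_k)+F.
\]
If $x_j>x_l$ within the block, then $m_j>0$ and $m_l<1$. By (\ref{eq:comp}),
\[
4b(x_j-x_l)\le\Delta_j-\Delta_l\le2\zeta.
\]
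So $x$ is constant on the block when $\chi=0$. In general, $|f_j-F|\le2\zeta$ and $|x_j-\bar x^i_k|\le\eta/2$.

If $y^i_k>0$, some $j$ in the block has $m_j>0$. Then $f_j\le\zeta$, and so $F\le3\zeta$.

If $y^i_k<c$, some $j$ in the block has $m_j<1$, and hence $\Delta_j\ge-\zeta$. If $f_j\ge-\zeta$, then $F\ge-3\zeta$. Otherwise $x_j\ge1-\rho-\zeta$, so $\bar x^i_k\ge1-\rho-\eta$ and
\[
F\ge2\bar x^i_k-\theta\ge1-\rho-3\eta\ge0.
\]
Dividing by $\theta\ge4\eta$ gives (\ref{eq:game}).

By (\ref{eq:var}), $\rho\le\kappa T$ and $\rho=\theta S'$. The first inequality and $\theta\le2$ give $c\ge\rho/T$. The second identity gives the formula for $\rho$. The last claim follows from Lemma \ref{lem:paired}(b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:sim}}

Let $M^i=2(\Id+G^i)$, and let $g\ge2$ be the least integer that bounds their entries. Take
\[
H=\Big\lceil\frac{34In^2g^2}{\tau}\Big\rceil,\qquad L_k=32ng^2H+\lceil2\sigma^2\omega_k\rceil,\qquad\eta=\min\Big\{\frac\tau2,\frac1{4(1+T)}\Big\}.
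\]
This economy can be computed within the stated time. We have $0\le\omega'_k-\omega_k\le17ng^2/H$, and therefore
\begin{equation}\label{eq:param}
I\sum_k(\omega'_k-\omega_k)\le\frac\tau2,\qquad T\le2I|\omega|+\tau,\qquad2b\le\tau.
\end{equation}
For any profile with coordinates in $[0,1]$, it follows that
\begin{equation}\label{eq:close}
\Big|\frac{(1+\eta)S'}{1+S'}-\frac S{1+S}\Big|\le\eta+|S'-S|\le\tau.
\end{equation}

Let $\sigma_u\le1/2$. By Lemmas \ref{lem:paired}(b) and \ref{lem:network} with $\chi=0$, every equilibrium yields a profile of Nash equilibria. The profile determines $S'$, and hence $\rho$, $\theta$, $x$, and $\kappa$. So distinct standardized prices yield distinct profiles. Inequality (\ref{eq:close}) gives (ii).

Conversely, take a profile of Nash equilibria. Define $\theta=(1+\eta)/(1+S')$, and let $x_j=\theta y^i_k/2$ on block $k$ of type $i$. Then $\rho=\theta S'=1+\eta-\theta$.

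Since $y^i_k\le1$, we have $S'\le T/2$ and $\theta\ge4\eta$. Hence $1-\rho=\theta-\eta>\theta/2\ge x_j$. It follows that
\[
\Delta_j=\theta\big(y^i_k+(G^iy^i)_k-1\big),
\]
which is nonnegative and vanishes when $x_j>0$.

The entries of $\Id+G^i$ are at most $g/2$, so $\sum_ky^i_k\ge2/g$. Thus $S'\ge64b$ and $\rho\ge64b/(1+64b)>2b$. Lemma \ref{lem:paired}(d) now gives an equilibrium with this profile, which proves (i).

Without the price, Lemma \ref{lem:corr} shows that the unique CLT consists of the edges $\{s_j,t_j\}$ and $\{v,s_j\}$. The stand-alone forecast is then the true expectation of $v$ given the type's primaries. Their total precision is $L/\sigma^2\ge2|\omega|$, which proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:any}}

We may assume that $\tau\le1$ is rational. Choose rationals $q_0<\dots<q_h$ in $[0,1)$ that form a set within Hausdorff distance $\tau/2$ of $C$. Let $S_k=q_k/(1-q_k)$, and write $[a]_+=\max\{0,a\}$. Define $G^1$ and $\omega$ by the following table, where $k=0,\dots,h$.
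\[
\begin{array}{c|c|c}
\text{node}&\text{best reply}&\omega\\\hline
\mathrm{on}&1&0\\
\mathrm{off}&[1-y_{\mathrm{on}}]_+&1/\tau\\
\mathrm{base}&1&S_0\\
a_k&[1-2\sum_{l\ne k}y_{a_l}]_+&0\\
a'_k&[1-y_{a_k}]_+&0\\
a''_k&[1-2y_{a'_k}]_+&S_k-S_0
\end{array}
\]
In a Nash equilibrium, at least one $y_{a_k}$ is positive. If exactly one is, it equals $1$. Then $y_{a''_k}=1$ and $y_{a''_l}=0$ for $l\ne k$, so $\omega\cdot y=S_k$. Every $k$ occurs in this way.

If two or more are positive, then every $y_{a_k}$ is below $1/2$. All $y_{a''_k}$ then vanish, and $\omega\cdot y=S_0$.

For $i\ge2$, let the node ``on'' have best reply $1$, and let every other node have best reply $[1-y_{\mathrm{on}}]_+$. The unique Nash equilibrium has $\omega\cdot y^i=0$.

The values of $S/(1+S)$ are therefore exactly $q_0,\dots,q_h$. Apply Theorem \ref{thm:sim} with tolerance $\tau/2$, noting that $|\omega|\ge1/\tau$. \qed

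\subsection{Proof of Theorem \ref{thm:np}}

We may assume that $\tau$ is rational. Let $\Omega=4/\tau$ and $W=4(2I\Omega+1)/\tau$. The network has a node for each literal $\ell$, a node for each clause $K$, and an output node $o$. The best replies are
\[
y_\ell=[1-6y_{\neg\ell}]_+,\qquad y_K=\Big[1-\sum_{\ell\in K}y_\ell\Big]_+,\qquad y_o=\Big[1-W\sum_Ky_K\Big]_+.
\]
Let $\omega_o=\Omega$, and let all other weights be zero. Take the economy built in the proof of Theorem \ref{thm:sim}, with this network for every type and tolerance $\tau/4$. It has polynomial size, and $(\rho^*)^2\ge2\Omega/(1+2\Omega)>1-\tau$.

(i) Given a satisfying assignment, set $y=1$ on the true literals and on $o$, and $y=0$ elsewhere. This is a Nash equilibrium. If every type plays it, then $S=I\Omega$. So $\rho>1-\tau/2$ and $\rho^2>1-\tau$.

(ii) Let the formula be unsatisfiable. Suppose that for some $\sigma_u>0$ an equilibrium has $\rho>\tau/4$. By (\ref{eq:param}), $\rho>2b$ and $T\le2I\Omega+1$. So Lemma \ref{lem:network} applies with $\chi=0$ and $c\ge1/W$. In particular, all coordinates of $y$ lie in $[0,1]$.

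Fix a type. By (\ref{eq:game}), $y_\ell>0$ implies $y_{\neg\ell}<1/6$. Hence some assignment makes all literals with $y_\ell>1/6$ true. It violates some clause $K$, and for this clause $\sum_{\ell\in K}y_\ell\le1/2$. By (\ref{eq:game}),
\[
y_K\ge\min\{c,1/2\}\ge1/W.
\]
If $y_o>0$, then (\ref{eq:game}) gives $y_o+Wy_K\le1$, which is impossible.

So $y_o=0$ for every type, and $S=0$. By (\ref{eq:close}), $\rho\le\tau/4$, a contradiction. Since $\rho\ge0$ by Lemma \ref{lem:price}, every equilibrium has $\rho^2<\tau$. \qed

\subsection{Proof of Theorem \ref{thm:ppad}}

\emph{Hardness.} Chen, Deng, and Teng (2009) prove that, for every constant $a>0$, it is PPAD-hard to find an $h^{-a}$-approximate Nash equilibrium of an $h\times h$ two-player game with payoffs in $[0,1]$. We use $a=1$.

Given payoff matrices $P$ and $Q$, let $U$ be the $h\times h$ matrix of ones. Define a network on $n=2h$ nodes by
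\[
\Id+G=\begin{pmatrix}U&(2U-P)/3\\(2U-Q')/3&U\end{pmatrix}.
\]
Take the paired economy with $M^i=2(\Id+G)$, $g=2$, $H=20$, $L_k=32ng^2H$, and $\eta=1/(4(1+T))$. Let $\chi=1/(24h)\le b$. For fixed $I$, $J$ has order $h^2$ and $\eta\chi b^2/4$ has order $h^{-3}$. So $J^{-2}\le\eta\chi b^2/4$ for all large $h$.

Take a $J^{-2}$-CLT equilibrium. By Lemmas \ref{lem:paired}(b) and \ref{lem:network}, every coordinate of $(\Id+G)y^1$ is at least $1-\chi$, and it is at most $1+\chi$ wherever $y^1$ is positive. Split $y^1$ into halves $y_{\mathrm r}$ and $y_{\mathrm c}$, with sums $Y_{\mathrm r}$ and $Y_{\mathrm c}$. Coordinate $k\le h$ of $(\Id+G)y^1$ equals
\[
Y_{\mathrm r}+\tfrac23Y_{\mathrm c}-\tfrac13(Py_{\mathrm c})_k,
\]
and the other half is analogous.

The upper bounds give $Y_{\mathrm r},Y_{\mathrm c}\le1+\chi$. The lower bounds then give
\[
Y_{\mathrm r},Y_{\mathrm c}\ge1-\chi-\tfrac23(1+\chi)\ge\tfrac14.
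\]
If row $k$ has positive weight in $y_{\mathrm r}$, then $(Py_{\mathrm c})_l-(Py_{\mathrm c})_k\le6\chi$ for every $l$. So row $k$ is within $24\chi=1/h$ of a best reply to $y_{\mathrm c}/Y_{\mathrm c}$. The same holds for columns.

Thus $(y_{\mathrm r}/Y_{\mathrm r},\,y_{\mathrm c}/Y_{\mathrm c})$ is a $1/h$-approximate Nash equilibrium. It is computed from $\mu^1$ by normalizing the block averages of $m$.

\medskip
\emph{Membership.} We use Proposition 2.2 of Etessami and Yannakakis (2010). Suppose that a map $\Phi$ from the unit cube to itself can be evaluated in polynomial time and has a Lipschitz constant of polynomial bit length. Then finding $m$ with $\|\Phi(m)-m\|_\infty$ below a given positive rational is in PPAD. We build such a map from the greedy algorithm by rounding to a randomly shifted grid.

For $m\in[0,1]^{IJ}$ and an edge $e=\{X,Y\}$ of some type, let
\[
q_e(m)=\frac1{1-\rho_e^2}=\frac{\Var X\,\Var Y}{\Var X\,\Var Y-\Cov(X,Y)^2}\ge1,
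\]
computed with $z(m)$ as the price. The weight of $e$ is $\frac12\ln q_e$.

If $e$ does not contain the price, $q_e$ is constant. If $Y=z(m)$, it is a ratio of quadratic polynomials in $m$ whose denominator is at least $\sigma_u^2\Var X$. So the $q_e$ have a common Lipschitz constant $\Lambda\ge1$ that can be computed in polynomial time.

Let $\gamma=\varepsilon/(2(J+1))$, and draw $a$ uniformly from $[0,1)$. Run the greedy algorithm, with a fixed rule for ties, on the numbers
\[
\tilde q_e=\gamma\,\big\lceil q_e(m)/\gamma+a\big\rceil.
\]
Let $\mu^i(m)$ be the distribution of the resulting tree for type $i$. Let $\Phi(m)^i_j$ be the probability that this tree contains $\{v,s^i_j\}$.

Each type has $N=\binom{J+2}2$ possible edges, and each $\tilde q_e$ jumps at most once as $a$ varies. For rational $m$ the jumps occur at rational points. So $\mu^i(m)$ has at most $N+1$ trees in its support and can be computed exactly in polynomial time.

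Replacing $m$ by $m'$ changes a given $\tilde q_e$ with probability at most $\Lambda\|m-m'\|_\infty/\gamma$. So $\Phi$ is $N\Lambda/\gamma$-Lipschitz. Finding $m$ with $\|\Phi(m)-m\|_\infty\le\gamma/\Lambda$ is therefore in PPAD.

Given such an $m$, output the distributions $\mu^i(m)$. Each tree in use is optimal for the weights $\frac12\ln\tilde q_e$, and these exceed the weights at $m$ by between $0$ and $\gamma$. A tree has at most $J+1$ edges, so each tree in use is a $(J+1)\gamma$-CLT at the price $z(m)$.

The clearing price is a positive multiple of $z(\Phi(m))$. Moving to this price changes each weight by at most $\gamma/2$, which adds at most $(J+1)\gamma$ to the loss. The total loss is at most $\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:unique}}

Use covariance as an inner product. Let $\hat v=v/\sigma_v$ and $Z=\{z(m)+u:m\in[0,1]^{IJ}\}$. A standardized equilibrium price has the form $f-\kappa u$, with
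\[
\kappa>0,\qquad f\in\kappa Z,\qquad\|f\|^2+\kappa^2\sigma_u^2=1.
\]
It is nonnegatively correlated with every signal. Suppose that $\rho(v,p)>\max_{i,j}\rho(v,s^i_j)$.

If $\langle\hat v-f,s^i_j\rangle>0$, then $\{v,s^i_j\}$ is strictly the heaviest edge at $s^i_j$, so $m^i_j=1$. If $\langle\hat v-f,s^i_j\rangle<0$, both edges of the path $v,p,s^i_j$ are heavier than $\{v,s^i_j\}$, so $m^i_j=0$. Hence
\[
\langle\hat v-f,\ \tilde f-f\rangle\le0\qquad\text{for all }\tilde f\in\kappa Z.
\]
The rest is a standard monotonicity property of projections (compare Calamai and Mor\'e, 1987).

Take two such prices, given by $(f,\kappa)$ and $(f',\kappa')$, with $\lambda=\kappa/\kappa'\le1$. Apply the inequality to the first with $\tilde f=\lambda f'$. Apply it to the second with $\tilde f=f/\lambda$, and multiply by $\lambda$. Adding the two gives
\[
\langle f'-f,\ \lambda f'-f\rangle\le0.
\]
By Cauchy--Schwarz, $(\|f\|-\|f'\|)(\|f\|-\lambda\|f'\|)\le0$, so $\|f\|\le\|f'\|$. Both prices have unit variance and $\kappa\le\kappa'$, so $\kappa=\kappa'$. Then $\lambda=1$, and the last display gives $f=f'$. \qed

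\subsection{Proof of Theorem \ref{thm:crowd}}

We may assume that $\tau\le1$ is rational. Use the economy in the proof of Theorem \ref{thm:sim} with $n=2$, $G_{12}=0$, $G_{21}=1$, and $\omega=(0,\Omega)$ for a large integer $\Omega$. This gives (i).

The only Nash equilibrium is $(1,0)$, so for $\sigma_u\le1/2$ the standardized price is unique. No tree in use links $v$ to a twin or to a primary in block 2. The price and all forecasts are thus functions of $u$ and the primaries in block 1 of the various types. By (\ref{eq:param}), these primaries have total precision $2I\omega'_1\le\tau$. This gives (ii).

For (iii), let $\sigma_u^2=9T+25$, $\kappa=1/(T+5)$, and $m_j=1$ for all $j$. Then (\ref{eq:var}) holds with $\rho=T/(T+5)$. Also $0\le(Ax)_j\le4\kappa$, so every $\Delta_j<0$. Since $T\ge2I\Omega$, a large $\Omega$ gives $\rho>2b$ and $\rho^2>1-\tau$. Lemma \ref{lem:paired}(c) applies. \qed

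\subsection{Proof of Theorem \ref{thm:garble}}

Take the paired economy with $n=2$, $g=4$, $H\ge32$, $L_1=1024H$, $L_2=H^3$, $\eta=1/(4(1+T))$, and
\[
M^i=\begin{pmatrix}2&-1\\4&-3\end{pmatrix}.
\]
By (\ref{eq:A}), the rows of $A$ sum to one. So $t_j=(As)_j+\xi'_j$ is a garbling of the trader's own primaries. Let $\sigma_u\le1/2$.

First delete the twins. The proof of Lemma \ref{lem:paired} then applies with each pair replaced by $\{s_j\}$ and with $\Delta_j=\rho+x_j-1$. In equilibrium $m_j<1$, so $x_j\ge1-\rho>0$, and therefore $x_j=1-\rho$. Hence $\rho=T/(1+T)$. By part (d) of the lemma this is an equilibrium, so the standardized equilibrium price exists and is unique.

Now restore the twins. The same $x$ has $Ax=x$, so $\Delta_j=0$ for all $j$. It remains an equilibrium by Lemma \ref{lem:paired}(d).

For the second equilibrium, let $S'=IL_1/(2\sigma^2)$ and $\theta=(1+\eta)/(1+S')$. Put $x_j=\theta/2$ on block 1 and $x_j=0$ on block 2. Then $\rho=\theta S'=1+\eta-\theta$. As in the proof of Theorem \ref{thm:sim}, the bounds $64b\le S'\le T/2$ give $\rho>2b$ and $x_j<1-\rho$.

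We have $(Ax)_j=\theta$ on block 1 and $(Ax)_j=2\theta$ on block 2. So $\Delta_j=0$ on block 1 and $\Delta_j=\theta>0$ on block 2, and Lemma \ref{lem:paired}(d) applies.

As $H\to\infty$, we have $T\to\infty$ and $S'\to0$. The two correlations therefore tend to $1$ and $0$. \qed

\end{document}
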